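# Sharp Stability and Approximation Rates for the Dead Core of a Non-Lipschitzian Reaction-Diffusion Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let two nonnegative solutions of $\Delta u=u^p$, $0<p<1$, differ by at most $\delta$. We prove that their positivity sets differ locally by $O(\delta)$ in measure, and we find the optimal exponent for their distance in every dimension $d\ge2$. In the plane it is $(1+\sqrt p)/2$. No regularity of the free boundary is assumed. We then consider constant positive boundary values on a polygon with largest angle $\omega$, and lumped linear finite elements on quasi-uniform meshes, with $u^p$ extended as an odd function. The computed positivity set has error $O(h)$ in measure and $O(h^\gamma)$ in the Hausdorff distance, where $\gamma=\min\{1,\pi(1+\sqrt p)/\omega\}$, locally uniformly in the boundary value. For every $p$ and $\omega$ with $\gamma<1$, a star-shaped polygon shows that this uniform Hausdorff bound is sharp.

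**Key words:** dead core, Alt–Phillips problem, free boundary stability, mass lumping, pollution effect.

**AMS Subject Classifications:** 35R35, 65N15, 65N30.

## 1 Introduction

Chen [6] gave a globally and superlinearly convergent method for the system

$$Ax+Mf(x)=b,\qquad f_i(x)=\max(0,x_i)^p,\quad 0<p<1, \tag{1.1}$$

with $A$ symmetric positive definite and $M$ positive diagonal. This system is the five-point or lumped finite element version of

$$-\Delta u+\lambda\max(0,u)^p=0\ \text{ in }\Omega,\qquad u=1\ \text{ on }\partial\Omega, \tag{1.2}$$

on a plane Lipschitz domain. Because the reaction term is not Lipschitz, $u$ may vanish on a set called the dead core. Once (1.1) can be solved quickly, it remains to ask how accurately its solution locates this set. That depends on how far the dead core moves under a perturbation.

Error bounds for $u$ go back to [2, 3, 11]. On convex polytopes and with exact integration, Vexler [17] proved the interior bound $O(h^2|\log h|^2)$. The usual way to pass from solutions to free boundaries uses nondegeneracy [4, 7, 11]. It turns an error $\delta$ into an error $\delta^{(1-p)/2}$ in distance or in measure, and so gives the rate $h^{1-p}$ up to logarithms. We know of no better published bounds that allow singular free boundaries. One obstacle is the variety of possible singularities, which are still being studied [5, 13].

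This paper determines the true exponents. Put

$$\beta=\frac2{1-p},\qquad \Lambda=\beta(\beta+d-2),\qquad m_*=\beta-\alpha_*,$$

where $\alpha_*$ is the positive root of

$$\alpha_*(\alpha_*+d-2)=p\Lambda .$$

Then $1<m_*<2$, and $1/m_*=(1+\sqrt p)/2$ for $d=2$.

In Section 2 we replace $\delta^{(1-p)/2}$ by $\delta^{1/m_*}$ in distance and by $\delta$ in measure, and show that both are optimal. The main point is that the radial singularity is the most sensitive one, which can be proved without classifying the others. In Section 3 we show that, on a polygon with a quasi-uniform mesh, the discrete solution closely follows an exact solution with perturbed data. In Section 4 we deduce the rates stated in the abstract. In particular, the Hausdorff error is $O(h)$ if $\omega\le\pi(1+\sqrt p)$. For every larger angle we construct a polygon on which this bound fails to hold locally uniformly in $\lambda$.

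Several methods are borrowed. We use Weiss's monotonicity formula [18] and Carleman's differential inequality. Deriving growth estimates from the spectra of tangent cones is familiar from minimal surfaces [16], and the rescaling argument of Section 3 follows the pattern of [15]. The link between corner pollution and the energy error of the singular functions is known; see [8].

We write $B_r(x)$ for an open ball, $B_r=B_r(0)$, $P(u)=\{u>0\}$ and $w=u^{1/\beta}$, and similarly $w_1=u_1^{1/\beta}$ and so on. The $L^2$ norm is $\|\cdot\|$, and $d_H$ is the Hausdorff distance. The positive constants $c,C$ may change from line to line.

## 2 Stability of the Dead Core

In this section $d\ge2$, and a *solution* is a nonnegative $C^2$ function with $\Delta u=u^p$. Solutions obey the comparison principle and are preserved by the scaling $u\mapsto r^{-\beta}u(r\,\cdot)$. One of them is $c_0|x|^\beta$, where $c_0^{p-1}=\Lambda$.

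**Theorem 2.1** *Let $u_1,u_2$ be solutions in $B_R(x)$ with $|u_1-u_2|\le\delta$. Then, with $C=C(d,p)$,*

$$|u_1(x)-u_2(x)|\le C\delta R^{-\alpha_*}\max\{w_1(x),w_2(x)\}^{\alpha_*}, \tag{2.1}$$

$$|w_1(x)-w_2(x)|\le C(\delta R^{-\alpha_*})^{1/m_*}. \tag{2.2}$$

*If the ball is $B_1$ and $\delta\le\delta_0(d,p)$, every point of $P(u_1)\cap B_{1/2}$ lies within $C\delta^{1/m_*}$ of $P(u_2)$. The exponent $1/m_*$ cannot be increased here or in (2.2).*

**Theorem 2.2** *Let $u_1,u_2\le K$ be solutions in $B_1$ with $|u_1-u_2|\le\delta$. Then*

$$|(P(u_1)\,\triangle\,P(u_2))\cap B_{1/2}|\le C(d,p,K)\,\delta .$$

Translates of a one-dimensional solution show that Theorem 2.2 is optimal. We begin the proofs with two known estimates [1, 12].

**Lemma 2.1** *Let $u$ be a solution in $B_r(x)$, continuous on its closure.*

1. *$u\le C(u(x)+r^\beta)$ in $B_{r/2}(x)$.*
2. *If $x\in\overline{P(u)}$, then $\max_{\partial B_r(x)}u\ge c_0r^\beta$.*

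*Proof.* Let $\bar u$ be the mean of $u$ over $\partial B_r(x)$. Subharmonicity and Jensen's inequality give $\bar u\le u(x)+r^2\bar u^p/(2d)$. Hence $\bar u\le2u(x)+r^\beta$, and subharmonicity gives 1. For $u(x)>0$, part 2 follows by comparison with $c_0|\cdot-x|^\beta$. The general case follows by continuity. □

Let $S$ be the unit sphere with normalized measure, and put $b_1=2\beta+d-2$. If $u$ is a solution, then $g(t,\theta)=e^{-\beta t}u(e^t\theta)$ satisfies

$$g_{tt}+b_1g_t+\Delta_Sg+\Lambda g=g^p. \tag{2.3}$$

With norms and inner products in $L^2(S)$, define

$$k(t)=\frac{\langle g,g_{tt}+b_1g_t\rangle}{\|g\|^2},\qquad D(t)=\int_{t-1}^{t+1}\|g_t\|^2 .$$

Let $\mu_L(t)$ be the least eigenvalue of $-\Delta_S+p\min\{g(t,\cdot)^{p-1},L\}$, where $0^{p-1}=\infty$.

**Lemma 2.2** *Let $g\ge0$ solve (2.3) on $[-1,1]\times S$, with $\|g\|_{C^{2,p}}\le K$ and $\|g(0,\cdot)\|\ge1/K$. There is $L=L(d,p,K)$ such that*

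$$\mu_L(0)\ge p\Lambda+pk(0)-LD(0).$$

*Proof.* Otherwise there are functions $g_j$ for which, taking $L=j$,

$$\mu_j<p\Lambda+pk_j-jD_j .$$

Since $\mu_j\ge0$ and $k_j$ is bounded, $D_j\to0$. A subsequence of $g_j$ therefore converges in $C^2$ to a function $G(\theta)\ge0$ with $-\Delta_SG=\Lambda G-G^p$, and $k_j\to0$.

The normalized first eigenfunctions are bounded in $H^1(S)$. Let $\phi$ be a weak limit. Then $\|\phi\|=1$. By Fatou's lemma, $\phi=0$ almost everywhere on $\{G=0\}$, and

$$\int|\nabla\phi|^2+p\int_{G>0}G^{p-1}\phi^2\le p\Lambda .$$

Testing the equation for $G$ with $\phi^2/(G+\epsilon)$ and letting $\epsilon\downarrow0$ gives

$$\Lambda+\int_{G>0}|\nabla\phi-\phi\nabla G/G|^2\le\int|\nabla\phi|^2+\int_{G>0}G^{p-1}\phi^2 .$$

Together these inequalities imply

$$(1-p)\int|\nabla\phi|^2+p\int_{G>0}|\nabla\phi-\phi\nabla G/G|^2\le0 .$$

So $\phi$ is constant, $G$ is a positive constant, and $G=c_0$.

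For large $j$ the truncation is thus inactive, and $\partial_tg_j$ solves a linear elliptic equation with bounded coefficients. At $t=0$ put $H=-\Delta_S+g_j^{p-1}-\Lambda$. By (2.3) and interior estimates,

$$\|Hg_j\|^2=\|\partial_t^2g_j+b_1\partial_tg_j\|^2\le CD_j .$$

The first eigenvalue $\lambda_1$ of $H$ tends to $0$, and the second tends to $d-1\ge1$. Hence $\langle(H-\lambda_1)g_j,(H-\frac12)g_j\rangle\ge0$, which gives Temple's inequality

$$(k_j-\lambda_1)(\tfrac12-k_j)\le\|Hg_j\|^2/\|g_j\|^2\le CD_j .$$

Since $-\Delta_S\ge-p\Delta_S$, we obtain $\mu_j\ge p(\Lambda+\lambda_1)\ge p\Lambda+pk_j-CD_j$. This is a contradiction for large $j$. □

**Proposition 2.1** *Let $u$ be a solution in $B_R$ with $u(0)>0$, and let $E\ge0$ be bounded and continuous in $B_R$. Suppose that on $\{E>0\}$ we have $u>0$, $E\in C^2$ and $\Delta E\ge pu^{p-1}E$. Then*

$$E(0)\le C(d,p)\,(w(0)/R)^{\alpha_*}\sup E .$$

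*Proof.* By scaling, let $u(0)=1$ and $\sup E=1$. We may assume $t_1:=\log R-3>0$.

By Lemma 2.1 and Schauder estimates, $g$ is bounded in $C^{2,p}$ on $[-1,t_1+1]\times S$. Also $\max_Sg(t,\cdot)\ge c_0$, so $c\le\|g\|\le C$. Multiplying (2.3) by $g_t$ gives Weiss's identity

$$\frac d{dt}\int_S\Big(\frac{|\nabla_Sg|^2-g_t^2-\Lambda g^2}2+\frac{g^{1+p}}{1+p}\Big)=b_1\|g_t\|^2 .$$

Consequently $\int_0^{t_1}(D+\|g_t\|^2)\le C$. Put $n=(\log\|g\|)'$. Then $k\ge n'+b_1n-C\|g_t\|^2$. Lemma 2.2 yields $L$ and $F\ge0$ such that

$$\mu_L\ge p\Lambda+p(n'+b_1n)-F\ \text{ on }[0,t_1],\qquad\int_0^{t_1}F\le C. \tag{2.4}$$

Let $\psi$ solve

$$\Delta\psi=p\min\{u^{p-1},L|x|^{-2}\}\psi\ \text{ in }B_{e^{t_1}},\qquad\psi=1\ \text{ on the boundary}.$$

The coefficient is bounded and Lipschitz, so $\psi$ is positive and $C^2$. The function $E-\psi$ is subharmonic where it is positive. Thus $E\le\psi$.

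Let $y(t)=\|\psi(e^t\,\cdot)\|$ and $z=y'/y$. Subharmonicity gives $z\ge0$ and $\psi(0)\le y(0)$. By the Cauchy–Schwarz inequality, $yy''\ge\langle\psi,\psi_{tt}\rangle$. Hence

$$z'+z^2+(d-2)z\ge\mu_L. \tag{2.5}$$

Set $b_2=2\alpha_*+d-2$ and

$$\nu(t)=pn(t)+p(b_1-b_2)\int_0^te^{-b_2(t-\tau)}n(\tau)\,d\tau .$$

Then $|\nu|\le C$, $\int_0^{t_1}\nu^2\le C$, and $\nu'+b_2\nu=p(n'+b_1n)$. Since $\log\|g\|$ is bounded, this equation shows that $|\int_\tau^t\nu|\le C$ for all $\tau,t\in[0,t_1]$.

For $\xi=z-\alpha_*-\nu$, inequalities (2.4) and (2.5) give

$$\xi'+(z+\alpha_*+d-2+\nu)\xi\ge-F-\nu^2,\qquad\xi(0)\ge-C .$$

The coefficient of $\xi$ is at least $\alpha_*+\nu$. Therefore

$$\xi(t)\ge-Ce^{-\alpha_*t}-C\int_0^te^{-\alpha_*(t-\tau)}(F+\nu^2)\,d\tau .$$

It follows that $\int_0^{t_1}z\ge\alpha_*t_1-C$. Since $y(t_1)=1$, we conclude that $E(0)\le y(0)\le CR^{-\alpha_*}$. □

The next lemma is a converse for nearly radial solutions.

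**Lemma 2.3** *Let $u\le v$ be solutions in $B_R$, continuous on its closure, and let $0<\rho\le R/4$. Suppose that $v(0)\le\rho^\beta$ and*

$$|x|^2u(x)^{p-1}\le\Lambda+K(\rho/|x|+|x|)\quad\text{for }2\rho\le|x|\le R. \tag{2.6}$$

*Then $\min_{\partial B_R}(v-u)\le C(d,p,K,R)\,\rho^{m_*}$.*

*Proof.* Let $y(t)$ be the mean of $v-u$ over $|x|=e^t$, and put $Y=y'+(\alpha_*+d-2)y$. We have $y,y'\ge0$. In $B_{2\rho}$, Lemma 2.1 gives $v\le C\rho^\beta$ and $0\le\Delta(v-u)\le C\rho^{\beta-2}$. Hence $Y(\log2\rho)\le C\rho^\beta$.

From $\Delta(v-u)\le pu^{p-1}(v-u)$ and (2.6) we obtain

$$Y'\le(\alpha_*+C\rho e^{-t}+Ce^t)Y\quad\text{for }\log2\rho\le t<\log R .$$

Gronwall's inequality gives $y(\log R)\le C\rho^{\beta-\alpha_*}$. □

*Proof of Theorem 2.1.* Suppose that $u_1(x)>u_2(x)$. By concavity, $u_1^p-u_2^p\ge pu_1^{p-1}(u_1-u_2)$ wherever $u_1>u_2$. Proposition 2.1 with $E=(u_1-u_2)_+$ gives (2.1). Then (2.2) follows from

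$$(w_1-w_2)^{m_*}\le w_1^{m_*}-w_2^{m_*}\le w_1^{-\alpha_*}(u_1-u_2).$$

The statement about $P(u_1)$ follows from (2.2) and Lemma 2.1(2), with $r$ a large multiple of $\delta^{1/m_*}$.

For optimality, let $v=c_0|x|^\beta$, and let $u$ be the solution in $B_1$ with boundary value $c_0-\delta$. Then $0\le v-u\le\delta$. The function $u$ is radial and nondecreasing, with zero set $\{|x|\le\rho_0\}$. For every $\rho>\rho_0$, Lemma 2.1(2) gives $u\ge c_0(|x|-\rho)_+^\beta$, which implies (2.6). By Lemma 2.3, $\rho_0\ge c\delta^{1/m_*}$ for small $\delta$. This proves both optimality claims. □

The following facts are essentially due to Phillips [12]. We prove the local form that we need.

**Lemma 2.4** *Let $u\le K$ be a solution in $B_1$. On each smaller concentric ball the following hold, with constants depending only on that ball and on $d,p,K$.*

1. *$w$ is Lipschitz and $w^2\in C^{1,1}$.*
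2. *$\Delta w\ge-C$ in the sense of distributions.*
3. *The sets $\{0<w<r\}$ and $\{\operatorname{dist}(\cdot,\partial P(u))<r\}$ have measure at most $Cr$.*

*Proof.* Lemma 2.1(1) and interior estimates on balls of radius $cw(x)$ give $|\nabla u|\le Cw^{\beta-1}$ and $|D^2u|\le Cw^{\beta-2}$. This proves 1.

Put $\ell=\beta-1$, $v=\sqrt{\beta\ell}\,w$ and $q=|\nabla v|^2$. On $P(u)$,

$$v\Delta v=\ell(1-q). \tag{2.7}$$

For $\mathcal L=v^2\Delta+2\ell v\nabla v\cdot\nabla$, differentiation gives

$$\mathcal Lq\ge2\ell q(q-1),\qquad\mathcal Lv=\ell v(1+q),\qquad\mathcal L\log v>0 .$$

Fix $x_0\in P(u)$ and let $\varrho=|x-x_0|$. Since $q$ is bounded, $\mathcal L\varrho^2\le Cv^2+2\ell\varrho^2$. On a ball of fixed small radius about $x_0$, consider

$$\Phi=q-1-K_1v-K_2\varrho^2+\epsilon\log(v/\sup v).$$

Choose $K_2$ so that $\Phi<0$ on the bounding sphere. Note that $\Phi\to-\infty$ at $\partial P(u)$. At a positive maximum we would have $q-1>K_1v+K_2\varrho^2$, and hence

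$$\mathcal L\Phi\ge(\ell K_1^2-CK_2)v^2>0$$

for large $K_1$. This is impossible. Letting $\epsilon\downarrow0$ gives $q\le1+K_1v$ at $x_0$. Thus $\Delta v\ge-C$ on $P(u)$, and approximation by $\max(v,\epsilon)$ proves 2.

Let $\zeta\ge0$ be a cutoff function. Testing 2 with $\zeta\min(v,r)$ gives $\int_{v<r}\zeta q\le Cr$. The nonnegative measure $\Delta v+C$ has bounded mass, because $v$ is bounded. So (2.7) gives $\int_{0<v<r}\zeta(1-q)\le Cr$. Adding the two inequalities proves the first bound in 3.

By 1 and Lemma 2.1(2), every ball of small radius $r$ centered on $\partial P(u)$ contains a ball of radius $cr$ lying in $\{0<w<Cr\}$. The Vitali covering lemma gives the second bound. □

*Proof of Theorem 2.2.* The solution in $B_{7/8}$ with boundary values $\max(u_1,u_2)$ lies between $u_i$ and $u_i+\delta$ for $i=1,2$. It is therefore enough to treat the case $u_1\ge u_2$ in $B_{7/8}$.

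Let $v_i=\sqrt{\beta\ell}\,w_i$, and interpret $v_i^0$ as the indicator function of $P(u_i)$. Put

$$J_j(r)=\int_{B_r}(v_1^j-v_2^j).$$

We must bound $J_0(1/2)$.

For an integer $0\le j\le\beta-2$, let $V_i=v_i^{1+j/2}$. By (2.7) and Lemma 2.4(1), in the sense of distributions,

$$\ell v_i^j=\frac{\Delta v_i^{j+2}}{j+2}+\frac{4(\beta-2-j)}{(j+2)^2}|\nabla V_i|^2. \tag{2.8}$$

Lemma 2.4 also gives $|\nabla V_i|\le Cv_i^{j/2}$ and $\Delta V_i\ge-Cv_i^{j/2}$. Test the latter inequalities with $\zeta(V_1-V_2)\ge0$ and add them. This yields

$$\int\zeta(|\nabla V_1|^2-|\nabla V_2|^2)\le C\int_{\operatorname{supp}\zeta}v_1^{j/2}(V_1-V_2)\le C\int_{\operatorname{supp}\zeta}(v_1^{j+1}-v_2^{j+1}).$$

The last coefficient in (2.8) is nonnegative, and $v_1^{j+2}-v_2^{j+2}\le C(v_1^{j+1}-v_2^{j+1})$. Subtracting the two identities (2.8) and testing with $\zeta$ therefore gives

$$J_j(r)\le CJ_{j+1}(r')\qquad(r<r'<7/8),$$

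where $C$ also depends on $r$ and $r'$.

After finitely many steps we reach an integer $j>\beta-2=p\beta$. For this $j$,

$$v_1^j-v_2^j\le C(u_1^p-u_2^p)=C\Delta(u_1-u_2).$$

Testing once more with a cutoff function gives $J_j\le C\delta$. □

## 3 Shadowing of the Discrete Solution

Let $\Omega\subset R^2$ be a polygon with Lipschitz boundary and largest interior angle $\omega$. Put $s=\min\{1,\pi/\omega\}>1/2$. Multiplying $u$ by $a=\lambda^{-\beta/2}$ turns (1.2) into

$$\Delta u=u^p\ \text{ in }\Omega,\qquad u=a\ \text{ on }\partial\Omega .$$

Below, $a$ ranges over a fixed compact subset of $(0,\infty)$ and $h$ is sufficiently small. All constants are independent of $a$ and $h$.

Let $V_h$ be the continuous piecewise linear functions on a shape-regular, quasi-uniform family of triangulations with largest diameter $h$. Let $I_h$ be the nodal interpolant. From now on $f(t)=|t|^{p-1}t$, and we use repeatedly that

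$$0\le\frac{f(t)-f(t')}{t-t'}\le2t^{p-1}\qquad(t>0,\ t'\ne t). \tag{3.1}$$

On each triangle $\tau$ define $Q_hg=4I_hg-3|\tau|^{-1}\int_\tau I_hg$. For $\chi\in V_h$, the product $(Q_hg,\chi)$ is the vertex quadrature of $g\chi$. The lumped scheme asks for $u_h\in V_h$, equal to $a$ on $\partial\Omega$, such that

$$(\nabla u_h,\nabla\chi)+(Q_hf(u_h),\chi)=0\qquad(\chi\in V_h\cap H^1_0). \tag{3.2}$$

It has a unique solution by strict convexity.

**Remark 3.1** On a Delaunay mesh the discrete maximum principle gives $u_h\ge0$, so (3.2) has the same solution as (1.1). This includes the five-point scheme. On other meshes our results concern the odd extension $f$.

We use the following published facts.

*Corner regularity* [9]. Let $T:L^2\to H^1_0$ be the inverse of $-\Delta$. Then

$$Tg=\psi_0+\sum_j\kappa_j(g)S_j,\qquad\|\psi_0\|_{H^2}+\sum_j|\kappa_j(g)|\le C\|g\|. \tag{3.3}$$

The sum runs over the corners with angles $\omega_j>\pi$. The $S_j\in H^1_0$ are smoothly cut-off versions of $r^{\pi/\omega_j}\sin(\pi\vartheta/\omega_j)$, with disjoint supports. In particular, $T$ is bounded from $L^2$ to $W^{1,4}$ and compact from $L^2$ to $C(\bar\Omega)$. For the Ritz projection $R_h$, interpolation, duality and an inverse inequality give

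$$\|(I-R_h)Tg\|+h^s\|\nabla(I-R_h)Tg\|\le Ch^{2s}\|g\|,\qquad\|R_hTg\|_{W^{1,4}}\le C\|g\|. \tag{3.4}$$

*Interior estimates* [10, 14]. Let $D'\Subset D$, $Z\in H^2(D)$ and $v\in V_h$. Suppose that $(\nabla(Z-v),\nabla\chi)=0$ for all $\chi\in V_h$ supported in $D$. Then

$$\|Z-v\|_{H^1(D')}\le C\big(h\|Z\|_{H^2(D)}+\|Z-v\|_{L^2(D)}\big), \tag{3.5}$$

$$\|Z-v\|_{L^\infty(D')}\le C\big(|\log h|\,\|Z-I_hZ\|_{L^\infty(D)}+\|Z-v\|_{L^2(D)}\big). \tag{3.6}$$

Write $F_h=Q_hf(u_h)$, so that $u_h=a-R_hTF_h$. By (3.4), $\|u_h\|_{W^{1,4}}\le C(1+\|u_h\|_\infty^p)$. Hence $u_h$ is bounded in $W^{1,4}$. Compactness and uniqueness show that $u_h-u\to0$ uniformly on $\bar\Omega$.

If $v\in V_h$ and $v\ge c$ on the triangles meeting the support of $\psi$, then

$$|(Q_hf(v)-f(v),\psi)|\le Ch^2\int\big(|\nabla v||\nabla\psi|+|\nabla v|^2|\psi|\big). \tag{3.7}$$

Indeed, on each triangle $Q_hf(v)-f(v)$ is $O(h|\nabla v|)$ and has mean $O(h^2|\nabla v|^2)$. Subtract the mean of $\psi$ and apply Poincaré's inequality.

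**Lemma 3.1** *Let $D''\Subset D'\Subset D$ be bounded open sets covered by the mesh. Let $v\in V_h$ satisfy $(\nabla v,\nabla\chi)+(F,\chi)=0$ for all $\chi\in V_h$ supported in $D$, with $|v|+|F|\le K$ there. Then there is $\eta$, vanishing outside $D'$, such that for every $k<2$,*

$$\Delta(v-\eta)=F\ \text{ in }D',\qquad\|\eta\|\le CKh^2,\qquad\|\eta\|_{L^\infty(D'')}\le C_kKh^k .$$

*Proof.* Suppose that $\Delta Z=F$ in $D_1\subset D$ and $\|v-Z\|_{L^2(D_1)}\le CKh^j$, with $j=0$ or $1$. For $D_2\Subset D_1$, let $\eta=\Delta\psi$ be the orthogonal projection of $v-Z$ onto the closed subspace $\Delta H^2_0(D_2)$ of $L^2(D_2)$.

Then $v-Z-\eta$ is harmonic in $D_2$, so $\Delta(v-\eta)=F$ there. Since $\|D^2\psi\|=\|\eta\|$, estimate (3.5) gives

$$\|\eta\|^2=-(\nabla(v-Z),\nabla(\psi-I_h\psi))\le CKh^{j+1}\|\eta\| .$$

Apply this first to the Newtonian potential of $F$, with $j=0$. Apply it again to the resulting function $v-\eta$, with $j=1$ and $D_2=D'$. This gives $\|\eta\|\le CKh^2$. The function $v-\eta$ is locally bounded in $C^{1,\theta}$ for every $\theta<1$, so (3.6) gives the last estimate. □

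**Lemma 3.2** *Let $1<m<2$, $h\to0$ and $h^m\le\delta_h\to0$. On a fixed disc $B$, let $v_h\in V_h$ satisfy the equations (3.2) for $\chi$ supported in $B$, and let $\Delta\tilde v_h=f(\tilde v_h)$. Suppose that $v_h\to v\ge c$ uniformly, and that $E_h=(v_h-\tilde v_h)/\delta_h$ is bounded in $L^2(B)$. Then a subsequence of $E_h$ converges locally uniformly to a solution of $\Delta E=pv^{p-1}E$.*

*Proof.* Take $\eta$ from Lemma 3.1, with $k>m$. On smaller discs, $\eta/\delta_h\to0$ uniformly, and $\nabla v_h$ is bounded by an inverse inequality. The function $Y_h=E_h-\eta/\delta_h$ satisfies

$$\Delta Y_h=\frac{Q_hf(v_h)-f(v_h)}{\delta_h}+\frac{f(v_h)-f(\tilde v_h)}{\delta_h}.$$

The first term tends to zero in $W^{-1,4}_{\rm loc}$ by (3.7). The second is bounded in $L^2$ by (3.1). Thus $Y_h$ is bounded in $W^{1,4}_{\rm loc}$. A subsequence converges locally uniformly, and we pass to the limit in the equation. □

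Fix open sets $\Omega_0\Subset\Omega_1\Subset\Omega_2\Subset\Omega$ such that $u\ge a/2$ outside $\Omega_0$ for all admissible $a$. We may take $\Omega_0$ to contain any given compact subset of $\Omega$.

Apply Lemma 3.1 to $u_h$ with $D'=\Omega_2$, and put

$$H_h=(I-R_h)TF_h-\eta=u_h-\eta-a+TF_h .$$

This function is harmonic in $\Omega_2$, and $\|H_h\|\le Ch^{2s}$. Define the *shadow* $\tilde u$ of $u_h$ by

$$\tilde u=a+H_h-Tf(\tilde u).$$

That is, $\tilde u=a+H_h+y$, where $y$ minimizes $\int\frac12|\nabla y|^2+\frac1{1+p}|a+H_h+y|^{1+p}$ over $H^1_0$. It satisfies $\Delta\tilde u=f(\tilde u)$ in $\Omega_2$.

**Proposition 3.1** *We have $\|\tilde u-u-H_h\|_{L^\infty(\Omega)}+\|\tilde u-u\|_{L^\infty(\Omega_1)}\le Ch^{2s}$, and $\tilde u\ge0$ in $\Omega_1$.*

*Proof.* Let $y=\tilde u-u-H_h\in H^1_0$, so that $\Delta y=f(u+H_h+y)-f(u)$. Let $K=\sup_{\Omega_1}|H_h|$. Then $K\le Ch^{2s}$ by harmonicity.

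Where $y>K$, we have $\Delta y\ge0$ in $\Omega_1$, and $\Delta y\ge-C|H_h|$ outside $\Omega_1$ by (3.1). The maximum principle gives $y\le K+CT|H_h|\le Ch^{2s}$. The same argument applies to $-y$. Finally, $\tilde u>0$ on $\partial\Omega_1$, so $\tilde u\ge0$ in $\Omega_1$ by comparison. □

**Theorem 3.1** *For every $m\in(m_*,2)$,*

$$|u_h-\tilde u|\le Ch^m(\tilde w+h)^{\beta-m}\quad\text{in }\Omega_1 .$$

*In particular, $w_h=(u_h)_+^{1/\beta}$ satisfies $|w_h-\tilde w|\le Ch$ in $\Omega_1$.*

*Proof.* Let $\alpha=\beta-m\in(0,\alpha_*)$. Let $\sigma\ge0$ be the least number such that

$$|u_h-\tilde u|\le\sigma^m(\tilde w+\sigma)^\alpha\ \text{ on }\bar\Omega_1,\qquad\|u_h-\tilde u\|\le\sigma^m. \tag{3.8}$$

We know that $\sigma\to0$, and we claim that $\sigma\le Ch$. Suppose instead that $\sigma/h\to\infty$ along a sequence. We pass to subsequences freely. We may assume that the boundary values converge, and in this proof $u$ denotes the limiting solution.

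*Step 1: away from the dead core.* Put $E_h=(u_h-\tilde u)/\sigma^m$. Then $Y_h=E_h-\eta/\sigma^m$ lies in $H^1_0(\Omega)$, $\|Y_h-E_h\|\to0$, and

$$\Delta Y_h=\sigma^{-m}(F_h-f(u_h))+c_hE_h .$$

By (3.1), $c_h$ is nonnegative and bounded on each set $\{u\ge t\}$ with $t>0$.

Let $\zeta\in C^\infty(\bar\Omega)$ vanish near $\{u=0\}$. Test the equation with $\zeta^2Y_h$, and use (3.7) and the $W^{1,4}$ bound for $u_h$. This shows that $\zeta Y_h$ is bounded in $H^1_0$. Hence $\zeta E_h\to\zeta E$ in $L^2$ for all such $\zeta$, where $\zeta E\in H^1_0$ and $\Delta E=c_\infty E$ in $P(u)$ with $c_\infty\ge0$.

By (3.8), $|E|\le w^\alpha$ in $\Omega_1$. We may therefore test with $(\pm E-\epsilon)_+$, which gives $E=0$. Using (3.8) on the set where $u$ is small, we obtain $\|E_h\|\to0$. By Lemma 3.2, $E_h\to0$ locally uniformly in $P(u)\cap\Omega_2$.

It follows that the first inequality in (3.8) is an equality at some point $x_h$, and that $\tilde w(x_h)\to0$. In particular, $x_h\in\Omega_0$.

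*Step 2: rescaling.* Put $r=\tilde w(x_h)+\sigma$ and $\epsilon=\sigma/r$, and define

$$U_h=r^{-\beta}u_h(x_h+r\,\cdot),\qquad\tilde U_h=r^{-\beta}\tilde u(x_h+r\,\cdot).$$

The rescaled copies of $\Omega_1$ exhaust $R^2$. The function $U_h$ solves the discrete equations on a mesh of width $h/r=o(\epsilon)$. By Lemma 2.1, $\tilde U_h$ converges locally uniformly to an entire solution $U\le C(1+|x|)^\beta$. Moreover,

$$|U_h-\tilde U_h|\le\epsilon^m(\tilde U_h^{1/\beta}+\epsilon)^\alpha,\qquad|U_h(0)-\tilde U_h(0)|=\epsilon^m .$$

Suppose first that $\epsilon\to\epsilon_0>0$. By Lemma 3.1, $U_h$ converges locally uniformly to a function $V$ with

$$\Delta V=f(V),\qquad|V-U|\le(U^{1/\beta}+1)^\alpha,\qquad V(0)\ne U(0).$$

The function $V$ is bounded below. Comparison with $-c_0|x-x_0|^\beta$ on large discs gives $V(x_0)\ge0$ for every $x_0$. Now apply (2.2) in $B_R$ with $\delta=CR^\alpha$, and let $R\to\infty$. This gives $V(0)=U(0)$, a contradiction.

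Suppose next that $\epsilon\to0$. Then $U(0)=1$. By Lemma 3.2, $(U_h-\tilde U_h)/\epsilon^m$ converges locally uniformly in $P(U)$ to a function $E$ with

$$\Delta E=pU^{p-1}E,\qquad|E|\le U^{\alpha/\beta},\qquad|E(0)|=1 .$$

Extended by zero, $|E|$ satisfies the hypotheses of Proposition 2.1. Hence $1\le CR^{\alpha-\alpha_*}$ for all large $R$, again a contradiction.

This proves the first assertion. If $\tilde w\le h$, it gives $w_h\le Ch$. If $\tilde w>h$, it gives $|w_h-\tilde w|\le\tilde w^{1-\beta}|u_h-\tilde u|\le Ch$. □

## 4 Convergence rates and an example

The discrete solution need not vanish anywhere. We therefore compare $P=P(u)$ with

$$P_h=\{x\in\Omega:\ u_h(x)>h^\beta\}.$$

**Theorem 4.1** *Under the assumptions of Section 3, let $\gamma=\min\{1,\pi(1+\sqrt p)/\omega\}$. Then*

$$\|w_h-w\|_{L^\infty(\Omega_0)}+d_H(P,P_h)\le Ch^\gamma,\qquad|P\,\triangle\,P_h|\le Ch .$$

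*Proof.* Let $\tilde P=\{x\in\Omega_0:\tilde u>0\}\cup(\Omega\setminus\Omega_0)$. The sets $P$ and $P_h$ also contain $\Omega\setminus\Omega_0$, and $\tilde u>0$ in $\Omega_1\setminus\Omega_0$.

Cover $\bar\Omega_0$ by finitely many discs whose doubles lie in $\Omega_1$. Proposition 3.1 and Theorems 2.1 and 2.2 give

$$\|\tilde w-w\|_{L^\infty(\Omega_0)}+d_H(P,\tilde P)\le Ch^{2s/m_*},\qquad|P\,\triangle\,\tilde P|\le Ch^{2s}.$$

Here $2s/m_*=s(1+\sqrt p)\ge\gamma$ and $2s>1$. In view of Theorem 3.1, it remains to compare $\tilde P$ with $P_h$.

By Theorem 3.1, $\tilde P\setminus P_h\subset\{0<\tilde w\le Ch\}\cap\Omega_0$. This set has measure $O(h)$ by Lemma 2.4. By Lemma 2.1(2) and Theorem 3.1, each of its points lies within $Ch$ of $P_h$.

Conversely, let $x\in\Omega_0$ have distance greater than $Lh$ from $\tilde P$, where $L$ is a large integer. The values $\xi_i$ of $u_h$ at nodes within $Lh$ of $x$ satisfy $|\xi_i|\le Ch^\beta$. Since the lumped masses satisfy $M_{ii}\ge ch^2$, we have $M_{ii}f(\xi_i)\xi_i\ge c\xi_i^2$.

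Let $N_k=\sum\xi_i^2$, summed over the nodes within $kh$ of $x$. Multiply the equations at these nodes by $\xi_i$ and add. The stiffness matrix is positive definite, has bounded entries, and couples only neighboring nodes. Hence

$$cN_k\le C(N_{k+1}-N_{k-1})\qquad(1\le k<L).$$

Thus $N_{k+1}\ge(1+c)N_{k-1}$, and $N_1\le CL^2(1+c)^{-L/2}h^{2\beta}$. For a fixed large $L$ this gives $|u_h(x)|\le h^\beta$.

So $P_h\setminus\tilde P$ lies within $Lh$ of the free boundary of $\tilde u$. By Lemma 2.4 it has measure $O(h)$. □

For an L-shaped domain, Theorem 4.1 gives first order in the Hausdorff distance when $p\ge1/4$. We now show that the dependence of $\gamma$ on $p$ and $\omega$ cannot be improved when $\gamma<1$.

**Example 4.1** Let $\pi(1+\sqrt p)<\omega<2\pi$. Choose an integer $N\ge\beta+1$ with $2\pi/N<2\pi-\omega$. Let $\Omega$ be the $N$-pointed star centered at $0$ that has the symmetries of a regular $N$-gon and $N$ re-entrant corners of angle $\omega$. Write $u^a$ for the solution with boundary value $a$.

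By comparison, $u^a$ is nondecreasing and $1$-Lipschitz in $a$. Also $u^a(0)=0$ for small $a$, while $u^a\ge a-Ca^p$. Hence there is a largest number $a_*>0$ with $u^{a_*}(0)=0$. Put $u_*=u^{a_*}$.

**Theorem 4.2** *In Example 4.1, take any shape-regular quasi-uniform family of meshes. There is $c>0$ such that the following hold for all small $h$.*

1. *For $a=a_*$, we have $w_h(0)-w(0)\ge ch^\gamma$.*
2. *There are boundary values $a_h\to a_*$ for which the exact solution vanishes on $B_{ch^\gamma}$, although $0\in P_h$. In particular, $d_H(P,P_h)\ge ch^\gamma$.*

*Proof.* Put $\delta=h^{2s}$, so that $\delta^{1/m_*}=h^\gamma$.

*Step 1: the singularity at the origin is radial.* Lemma 2.1(2) applies at $0$ for $a>a_*$. Letting $a\downarrow a_*$ shows that $0\in\overline{P(u_*)}$.

For $a\le a_*$, the angular derivative $\partial_\vartheta u^a$ vanishes on the rays of symmetry and on $\{u^a=0\}$. It solves the linearized equation in $P(u^a)$, so its absolute value is subharmonic. The maximum principle in sectors of opening $\pi/N$ gives $|\partial_\vartheta u^a|\le C|x|^N$ near $0$.

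Together with Lemma 2.1(2), this shows that for $\rho>\operatorname{dist}(0,P(u^a))$,

$$u^a(x)\ge c_0(|x|-\rho)_+^\beta-C|x|^{\beta+1}$$

in a fixed disc about $0$. Hence $u^a$ satisfies (2.6) with fixed $K$ and a fixed small $R$, and $u_*>0$ on $\partial B_R$. We take $\Omega_0\supset\bar B_R$.

*Step 2: the pollution is positive.* Let

$$\Gamma_{ij}=(\nabla(I-R_h)S_i,\nabla(I-R_h)S_j).$$

Then $c\delta\le\Gamma_{jj}\le C\delta$. The lower bound holds because, on a triangle at the $j$th corner, $\nabla R_hS_j$ is constant while $|\nabla S_j|=sr^{s-1}$.

For $i\ne j$, let $v=R_hS_i$. Choose a smooth $\zeta\ge0$ that equals $1$ near $\operatorname{supp}S_j$ and $0$ near $\operatorname{supp}S_i$. Then

$$(\nabla v,\nabla I_h(\zeta v))=0,\qquad\nabla I_h(\zeta v)=\zeta\nabla v+O(|v|+h|\nabla v|).$$

Outside $\operatorname{supp}S_i$, (3.4) bounds $v$ by $Ch^{2s}$ and $\nabla v$ by $Ch^s$ in $L^2$. Hence $\int\zeta|\nabla v|^2\le Ch^{3s}$, and

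$$|\Gamma_{ij}|=|(\nabla v,\nabla(S_j-I_hS_j))|\le Ch^{5s/2}=o(\delta).$$

If $g\ge0$ is not zero, then $\kappa_j(g)>0$. Indeed, Hopf's lemma and comparison in a small sector give $Tg\ge cS_j$ near the corner, while the $H^2$ part in (3.3) is $o(r^s)$.

Now take any sequence with $h\to0$ and $a\to a_*$. Then $F_h\to u_*^p$ uniformly. For $g\in L^2$,

$$(H_h,g)=(\nabla(I-R_h)TF_h,\nabla(I-R_h)Tg)+O(h^2)=\sum_j\kappa_j(u_*^p)\kappa_j(g)\Gamma_{jj}+o(\delta).$$

Along a subsequence, $H_h/\delta$ therefore converges weakly in $L^2$ to a function $H$ with $(H,g)=\sum_jt_j\kappa_j(g)$, where all $t_j>0$. Since $\kappa_j(\Delta\varphi)=0$ for $\varphi\in C_c^\infty(\Omega)$, the function $H$ is harmonic in $\Omega$. It is positive by the preceding paragraph.

*Step 3: the pollution reaches $\partial B_R$.* By Proposition 3.1, $y_h=(\tilde u-u^a-H_h)/\delta\in H^1_0$ is uniformly bounded. It satisfies $\Delta y_h=c_h(y_h+H_h/\delta)$. On each set $\{u_*\ge t\}$ with $t>0$, the coefficients $c_h$ are bounded and converge in measure to $pu_*^{p-1}$.

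For smooth $\zeta$ vanishing near $\{u_*=0\}$, an energy estimate bounds $\zeta y_h$ in $H^1_0$, and then $\Delta(\zeta y_h)$ is bounded in $L^2$. By the compactness of $T$, a subsequence of $y_h$ converges uniformly on each set $\{u_*\ge t\}$. The limit $y$ vanishes on $\partial\Omega$.

Thus $(\tilde u-u^a)/\delta$ converges to $E=y+H$ locally uniformly in $P(u_*)\cap\Omega_2$, and

$$\Delta E=pu_*^{p-1}E\quad\text{in }P(u_*).$$

By (2.1), $E$ tends to zero at the free boundary. At $\partial\Omega$ its lower limit is nonnegative. So $E\ge0$ by the maximum principle. Also $E\not\equiv0$, since otherwise $H$ would vanish on $\partial\Omega$.

The set $P(u_*)$ is connected: each component reaches $\partial\Omega$ by subharmonicity, and $P(u_*)$ contains a connected boundary strip. The strong maximum principle gives $E>0$.

The sequence was arbitrary. Hence there is $c_1\in(0,1)$ such that, for small $h$,

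$$\tilde u\ge u^a+2c_1\delta\ \text{ on }\partial B_R\qquad\text{whenever }a_*-\delta\le a\le a_* .$$

*Step 4: conclusion.* Let $a=a_*$ or $a=a_h:=a_*-c_1\delta$. In both cases $\tilde u\ge u_*+c_1\delta$ on $\partial B_R$, and so $\tilde u\ge u_*$ in $B_R$. Apply Lemma 2.3 to the pair $(u_*,\tilde u)$, and let $\rho\downarrow\tilde w(0)$. This gives $\tilde w(0)\ge ch^\gamma$. Since $\gamma<1$, Theorem 3.1 yields

$$w_h(0)\ge ch^\gamma-Ch\ge\tfrac c2h^\gamma>h .$$

This proves 1, and it shows that $0\in P_h$.

Finally, $(a_h/a_*)u_*$ is a supersolution with boundary value $a_h$. Hence $u_*-u^{a_h}\ge c\delta$ on $\partial B_R$. Step 1 and Lemma 2.3, applied to the pair $(u^{a_h},u_*)$, give $\operatorname{dist}(0,P(u^{a_h}))\ge ch^\gamma$. This proves 2. □
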